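\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\SO}{\operatorname{SO}(3)}
\renewcommand{\abstractname}{Summary}

\begin{document}

\title{On Semi-Global Flat Outputs in Euclidean Space\\ for Systems on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flat output turns a control system into chains of integrators, but on a manifold it is usually available only chart by chart. We show that the charts can be merged into a single flat output with values in Euclidean space, on any prescribed compact set of states and input derivatives. No extra component is needed when the charts form a triangular atlas with at least two blocks whose bundles satisfy two topological conditions. The output is then periodic in time, and it can be made time-invariant if the set contains no equilibrium. This covers every fully actuated mechanical system on a parallelizable manifold of dimension at least two, the quadcopter with positive thrust, and every locally feedback linearizable system to which one idle input has been added. For an arbitrary atlas of flat charts, finitely many idle inputs suffice, these being kept near zero. The image of the output is an open set, in general not the whole space. One dynamic controller then makes the tracking error exactly linear near all references in the compact set. For the rigid body, three explicit functions parametrize, at every attitude, all motions whose angular velocity about one body axis exceeds a given lower bound.
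\end{abstract}

\section{Introduction}

Controllers for a system on a manifold are easier to design when one Cartesian coordinate system is valid everywhere. Chang \cite{Ch18} obtains such a system by embedding the manifold in Euclidean space, stabilizing it transversally, and linearizing along a reference trajectory. His controllers have no chart singularities, but the coordinates are redundant and the error dynamics are linear only to first order. A flat output \cite{FLMR95,FLMR99} has the opposite features. It has as many components as there are inputs and it linearizes exactly, but it is usually valid only in a chart. Chang points to this gap when he suggests revisiting the flatness-based quadcopter planner of Mellinger and Kumar \cite{MeKu11} in the ambient framework. Can one have an exact, minimal and singularity-free description at once? Familiar topology suggests that one cannot. Any three functions on $\SO$ suffer gimbal lock, and the yaw angle of a quadcopter lives on a nontrivial circle bundle. We show that these obstructions disappear on bounded sets of motions if the output may depend on derivatives and on time.

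The method is as follows. Local flat outputs cannot be glued by an ordinary partition of unity, because the weights depend on the state that is to be recovered from the output. They can be glued if the weights are already known from another component of the output. Redundant ambient coordinates would supply such weights at the price of extra components. We avoid this price by storing the same information in the high derivatives of one existing component. A small and rapidly oscillating symmetry of the system does this. Two components then take turns, each carrying the weights with which the other is glued. Nothing is averaged, and the resulting linearization is exact.

Global linearization by static feedback is classical \cite{DBE85}, and it forces the state space to be an open subset of Euclidean space. For flat systems, Kaminski, L\'evine and Ollivier \cite{KLO18} call a singularity \emph{apparent} if some other flat output is regular there, and they plan motions with an atlas of flat charts. Chang and Eun \cite{ChEu17} linearize the quadcopter chart by chart. Welde, Kvalheim and Kumar \cite{WKK23} obtain global flat outputs with values in a Lie group when a principal bundle is trivial, and observe that the quadcopter has no global output of that kind. Manifold-valued outputs also appear in \cite{PeRo08}. The closest general result known to us is linear. Quadrat and Robertz \cite{QuRo07} deduce from a theorem of Stafford \cite{St78} that controllable linear systems with polynomial time-varying coefficients and at least two inputs have flat outputs without singularities. Our main theorem is a nonlinear counterpart. We borrow several ideas: recovering a state from the derivatives of one generic signal \cite{Ta81}, modifying a map one component at a time \cite{Gr86}, shortening a unimodular row of differential operators \cite{St78}, and patching by rescaling \cite{BCW77}. The versions needed here are all proved below.

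Section 2 contains the results and their applications, and Section 3 lists what remains open. The contributions are the following, each valid near a prescribed compact set of states and input derivatives.
\begin{enumerate}
\item A triangular atlas with at least two blocks, satisfying two bundle conditions, can be replaced by one flat output with no extra component (Theorem \ref{thm:main} and Corollary \ref{cor:classes}). The output is time-periodic, or time-invariant in the absence of equilibria. In general neither the dependence on time nor the presence of a second input can be dispensed with (Proposition \ref{prop:sharp}).
\item Any atlas of time-invariant flat charts can be replaced by one time-invariant flat output after adding finitely many idle inputs, kept near zero (Theorem \ref{thm:idle}).
\item A single dynamic controller then gives exactly linear error dynamics near all references in the set (Theorem \ref{thm:track}). We apply this to the quadcopter with positive thrust, and give closed formulas for the rigid body under a one-sided bound on one angular velocity (Theorem \ref{thm:rigid}).
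\end{enumerate}

\section{Main Results}

\subsection{Mathematical Preliminaries}

Let $M$ be a regular submanifold of $\R^n$, and consider the smooth system
\[
\Sigma:\quad \dot x=X(x,u),\qquad x\in M,\ u\in\R^k .
\]
An \emph{idle input} is an additional input that does not appear in $X$. In practice it is a signal generated inside the controller.

We use the formalism of \cite{FLMR99} in two settings. In the \emph{periodic setting} the jet space is
\[
\J=(\R/2\pi\mathbb Z)\times M\times\R^k\times\R^k\times\cdots,
\]
with coordinates $(t,x,u,u^{(1)},\dots)$ and the metrizable product topology. In the \emph{time-invariant setting} the variable $t$ is omitted everywhere. A compact subset of $M$, together with a bound on each derivative of $u$, defines a compact subset of $\J$. ``Near $K$'' means on an open neighborhood of $K$.

A function is \emph{smooth} if it is locally a smooth function of finitely many coordinates. Finite covers give three facts about a compact set $K$. It is separated from any disjoint closed set by a smooth cutoff function. Each of its neighborhoods contains one defined by finitely many coordinates. A function smooth near $K$ depends on only finitely many coordinates on a smaller neighborhood.

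The total derivative is
\[
D=\partial_t+X\cdot\partial_x+\sum_{i\ge0}u^{(i+1)}\cdot\partial_{u^{(i)}} .
\]
Let $\T_l$ be the jet space of $l$ free signals, with its own total derivative. For a smooth $\R^l$-valued function $h$, put
\[
jh=(t,h,Dh,D^2h,\dots)\in\T_l .
\]
An \emph{isomorphism} is a diffeomorphism between open sets of jets that commutes with $D$ and preserves $t$. An $\R^k$-valued function $y$ is a \emph{flat output on} an open set $O$ if $jy$ is an isomorphism from $O$ onto an open subset of $\T_k$. Motions with jets in $O$ then correspond bijectively to curves with jets in $jy(O)$. We call $(O,y)$ a \emph{flat chart}, and we say that $y$ is \emph{regular at} a point if it is a flat output near that point.

\begin{lemma}\label{lem:basic}
1. A map that is an isomorphism near each point of a compact set $K$, and is injective on $K$, is an isomorphism near $K$.

2. Suppose that $(v,z)$ is regular at $p$, and let $\tilde z=F(jv,z)$ with $\partial F/\partial z$ invertible at $p$. Then $(v,\tilde z)$ is regular at $p$.
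\end{lemma}
\begin{proof}
1. Otherwise there are pairs of distinct points with equal images approaching $K$. Along a subsequence both converge, necessarily to the same point of $K$. This contradicts local injectivity.

2. The inverse function theorem gives $z=G(jv,\tilde z)$ locally, and the total derivatives of $F$ and $G$ define mutually inverse maps.
\end{proof}

In the time-invariant setting, $h$ is \emph{at rest} at $p$ if $D^ih(p)=0$ for all $i\ge1$. In the periodic setting nothing is at rest. Thus, if $h$ is not at rest at $p$, some function $\tau$ of $jh$ has $D\tau(p)\ne0$: a coordinate of $jh$, or $\cos t$, or $\sin t$. An \emph{equilibrium} is a point where every function is at rest. A compact set is \emph{admissible} if it contains no equilibrium. In the periodic setting every compact set is admissible.

A \emph{move} of $K$ is an isomorphism $\Phi$ from a neighborhood of $K$ into $\J$. It is \emph{small} if it is uniformly close to the identity on $K$. Moves preserve admissibility. If $y$ is a flat output near $\Phi(K)$, then $y\circ\Phi$ is one near $K$. We may therefore replace $K$ by $\Phi(K)$, and we keep the name $K$ after doing so.

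Finally, if a compact set misses a closed set, so does every nearby compact set. A property of this kind, applied to $K$ or to $K\times K$, survives the later stages of a finite construction if those stages are small enough. We say that it \emph{persists}.

\subsection{Merging Flat Charts without Extra Inputs}

\subsubsection{Theory}

A \emph{triangular atlas} is a family of flat charts $(O_\alpha,w_\alpha)$, each divided into blocks $w_\alpha=(w_\alpha^1,\dots,w_\alpha^s)$ of fixed sizes $k_1,\dots,k_s\ge1$, such that near each point of every overlap
\begin{equation}\label{eq:tri}
w_\beta^i=F^i(jw_\alpha^1,\dots,jw_\alpha^{i-1},w_\alpha^i),\qquad i=1,\dots,s .
\end{equation}
In the periodic setting every $F^i$ may also depend on $t$. By the chain rule, the matrices $\partial F^i/\partial w^i_\alpha$ are the transition functions of a vector bundle $E_i$ of rank $k_i$. A function $h$ that is locally of the form on the right of \eqref{eq:tri} has a well-defined derivative $d_ih=\partial h/\partial w^i$, which is a linear map on $E_i$.

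A \emph{base function} is one that is locally a smooth function of $jw^1$. Base functions are closed under $D$ and under composition with smooth maps. Our first aim is a partition of unity made of base functions.

Call $C\subset\T_1$ \emph{thin} if it is closed and each derivative coordinate of order at least one is bounded on it. Compact sets are thin. So is the set $C_0$ on which all these coordinates vanish, and so are finite unions of thin sets. A function $a$ on $\T_l$ can be taken \emph{arbitrarily small} if, given $\epsilon$, $r$ and a compact set, we can arrange that $|a|\le\epsilon$ everywhere and $|D^ia|\le\epsilon$ on that set for $i\le r$.

\begin{lemma}\label{lem:escape}
Let $L$ be compact and $C$ thin. Let a scalar $h$ and a vector $v$ be smooth near $L$, with $v$ nowhere at rest on $L$. Then there is an arbitrarily small smooth function $a$ such that $j(h+a(jv))$ maps $L$ into the complement of $C$.
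\end{lemma}
\begin{proof}
Write $L$ as a finite union of compact sets $L'$, on each of which some function $\tau$ of $jv$ has $D\tau\ne0$. For $a=\omega^{-r-1}\cos\omega\tau$ we have, uniformly on compact sets,
\[
D^ia=\omega^{i-r-1}\big((D\tau)^i\cos(\omega\tau+i\pi/2)+O(1/\omega)\big).
\]
As $\omega\to\infty$, the derivatives of order at most $r$ tend to zero. On the other hand $|D^{r+2}a|+|D^{r+3}a|\to\infty$ uniformly on $L'$, since one of the two cosines has modulus at least $1/\sqrt2$. So $j(h+a)(L')$ misses $C$ for large $\omega$. This property persists, and we add one such term for each $L'$ in turn.
\end{proof}

The next lemma is the key step. It realizes such an oscillation by a symmetry supported in a given open set. A direct cutoff would involve derivatives of the component being changed and would destroy invertibility. We therefore first copy the necessary information into a second component.

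\begin{lemma}\label{lem:push}
Let $k\ge2$, let $K$ be admissible, and let $C$ be thin. Let $N$ be open and $A\subset N$ closed in $\J$. Let $v$ be a scalar function on $N$ that is locally a component of a flat output. Then there is an arbitrarily small move $\Phi$ that fixes $K\setminus N$, maps $K\cap N$ into $N$, and satisfies
\[
jv(\Phi(K)\cap A)\cap C=\emptyset .
\]
\end{lemma}
\begin{proof}
For $p\in K\cap A$, choose a flat chart $(v,z)$ on an open set $N_p\subset N$ containing $p$. Choose open sets $V,W$ and a closed neighborhood $A_p$ of $p$ with
\[
A_p\subset V,\qquad \overline V\subset W,\qquad \overline W\subset N_p .
\]
The interiors of finitely many $A_p$ cover $K\cap A$. This property persists, as does the conclusion for each $A_p$. So it suffices to prove the lemma with $(A_p,W)$ in place of $(A,N)$, for an arbitrary admissible $K$. Identify $N_p$ with an open subset of $\T_k$, and put
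\[
L=K\cap\overline W,\qquad L_0=K\cap\overline V,\qquad L_1=K\cap\partial W .
\]

\emph{Step 1.} We add a function of $jv$ to $z_1$ so that
\begin{itemize}
\item[(i)] the images of $L_0$ and $L_1$ under $(v,jz)$ are disjoint;
\item[(ii)] $z$ is nowhere at rest on $L$.
\end{itemize}
Such a change is an automorphism of $\T_k$, so $(v,z)$ remains a flat chart on $N_p$.

Consider the compact set of pairs $(q,q')\in L_0\times L_1$ with the same value of $(v,jz)$. For such a pair, some $D^iv$ with $i\ge1$ takes different values at $q$ and $q'$. Hence $v$ is not at rest at one of them, say $q$; the other case is symmetric. Choose compact neighborhoods $P\subset L_0$ of $q$ and $P'\subset L_1$ of $q'$ such that $jv(P)\cap jv(P')=\emptyset$ and $v$ is nowhere at rest on $P$. Take a cutoff $\chi$ on $\T_1$ equal to $1$ near $jv(P)$ and to $0$ near $jv(P')$. Apply Lemma \ref{lem:escape} on $P$ with $h=z_1$ and the thin set $jz_1(P')$. After $(\chi a)(jv)$ is added to $z_1$, the sets $jz_1(P)$ and $jz_1(P')$ are disjoint.

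The interiors of finitely many products $P\times P'$ cover the offending pairs. The remaining pairs form a compact set and are already separated. Separation persists, so treating the products in turn gives (i).

The points of $L$ where $z$ is at rest form a compact set. On it $v$ is not at rest, because $K$ has no equilibrium. Apply Lemma \ref{lem:escape} on a compact neighborhood of this set in $L$, with $h=z_1$ and the thin set $C_0$. If the perturbation is small enough, (i) is kept, and $z$ is still not at rest outside that neighborhood. This gives (ii).

\emph{Step 2.} By (i) there is a function $\chi(v,jz)$, compactly supported in finitely many of these variables, equal to $1$ near $L_0$ and to $0$ near $L_1$. By (ii) and Lemma \ref{lem:escape} there is an arbitrarily small $a(jz)$ such that $j(v+a)(L_0)$ misses $C$. Define
\[
\Psi:\ (v,z)\longmapsto\big(v+\chi(v,jz)\,a(jz),\ z\big).
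\]
If $\sup|a|\,\sup|\partial_v\chi|<1$, the first component is a diffeomorphism of the $v$-axis for each value of $jz$. So $\Psi$ defines an automorphism of $\T_k$.

It is the identity on a neighborhood of $L_1$ that does not depend on $a$. The rest of $L$ is a compact subset of $W$. Hence, for small $a$, $\Psi$ maps $K\cap W$ into $W$. Put $\Phi=\Psi$ on $W$ and $\Phi=\mathrm{id}$ outside $W$. Near $K$ this is a local isomorphism, and it is injective on $K$, so it is a move. For small $a$, the set $\Phi(K\setminus V)$ misses $A_p$. Therefore $\Phi(K)\cap A_p\subset\Psi(L_0)$, and there $jv\notin C$.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $k\ge2$. Let an admissible set $K$ be covered by finitely many open sets $N_\alpha$, each contained in a chart of a triangular atlas. After an arbitrarily small move, $w^1$ is nowhere at rest on $K$, and near $K$ there is a partition of unity $\{\chi_\alpha\}$ subordinate to $\{N_\alpha\}$ that consists of base functions.
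\end{lemma}
\begin{proof}
Choose closed sets $A_\alpha$ whose interiors cover $K$, and open sets $W_\alpha$ with $A_\alpha\subset W_\alpha$ and $\overline{W_\alpha}\subset N_\alpha$. Let $v_\alpha$ be the first component of the chart on $N_\alpha$. Apply Lemma \ref{lem:push} to $(A_\alpha,W_\alpha,v_\alpha)$ with
\[
C=C_0\cup jv_\alpha(K\cap\partial W_\alpha).
\]
The move does not change $K\cap\partial W_\alpha$. Afterwards $v_\alpha$ is not at rest on $K\cap A_\alpha$, and the compact sets $jv_\alpha(K\cap A_\alpha)$ and $jv_\alpha(K\cap\partial W_\alpha)$ are disjoint. Both properties persist, so we obtain them for all $\alpha$.

Take a smooth function $\phi_\alpha\ge0$ on $\T_1$ that is positive on the first of these sets and vanishes near the second. The function equal to $\phi_\alpha(jv_\alpha)$ on $W_\alpha$ and to zero elsewhere is a smooth base function near $K$. Divide these functions by their sum.
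\end{proof}

We also need a linear lemma, in the spirit of Stafford \cite{St78}. It shows that a hyperplane bundle can be trivialized by differential operators even when it cannot be trivialized by matrices.

\begin{lemma}\label{lem:row}
Let $v$ be a scalar function that is nowhere at rest on a compact set $K$. Let $\mathcal B$ be the ring of germs along $K$ of functions that are locally smooth functions of $jv$, and let $\mathcal D=\mathcal B[D]$. If $k\ge2$ and $\nu\in\mathcal B^k$ has unit length, then $\nu^T$ is the last row of an invertible matrix over $\mathcal D$.
\end{lemma}
\begin{proof}
For $k=2$, take $(\nu_2,-\nu_1)$ as the first row. Let $k\ge3$. Let $\chi$ be a smooth function of $\nu_k$ that is $0$ for $|\nu_k|\le1/2$ and $1$ for $|\nu_k|\ge3/4$. Put $L=K\cap\{|\nu_k|\ge1/2\}$.

Apply Lemma \ref{lem:escape} to $\nu_2/\nu_k$ and $C_0$. We get $a\in\mathcal B$ with $|a|\le1/2$ such that $h=\nu_2+\nu_ka$ vanishes to infinite order at no point of $L$. By compactness, $\sum_{i\le m}(D^ih)^2>0$ on $L$ for some $m\ge1$. Put $\phi=\nu_k\chi^2$, and let $I$ be the right ideal of $\mathcal D$ generated by
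\begin{equation}\label{eq:gens}
\nu_1+\phi D,\quad h,\quad \nu_3,\dots,\nu_{k-1}.
\end{equation}
We claim that $1\in I$.

If a function $g$ lies in $I$, so does its commutator with $\nu_1+\phi D$, which is the function $\phi\,(Dg)$. By induction, the functions $\phi^i(D^ih)$ lie in $I$. Hence $I$ contains $\chi^{2m}\nu_k^m\sum_{i\le m}(D^ih)^2$. The factor after $\chi^{2m}$ is bounded away from zero on the support of $\chi$ near $K$. So $\chi^{2m}\in I$.

The function
\[
\gamma=\nu_1^2+h^2+\nu_3^2+\dots+\nu_{k-1}^2+\chi^{2m}
\]
is positive. Indeed, at a zero we would have $|\nu_k|<3/4$, $|\nu_2|\le|\nu_k|/2$ and $\nu_2^2+\nu_k^2=1$, which is impossible. Multiply the generators \eqref{eq:gens} on the right by $\nu_1/\gamma$, $h/\gamma$, $\nu_3/\gamma,\dots,\nu_{k-1}/\gamma$, and add the results to $\chi^{2m}/\gamma$. This gives $1-P\in I$, where $P=-\phi D\circ(\nu_1/\gamma)$.

The operator $P$ is $\chi^2$ times a first-order operator, so $P\chi^i\in\chi^{i+1}\mathcal D$ for all $i\ge0$. Thus $P^{2m}\in\chi^{2m}\mathcal D\subset I$, and
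\[
1=(1-P)(1+P+\dots+P^{2m-1})+P^{2m}\in I .
\]

Two elementary column operations turn the first $k-1$ entries of $\nu^T$ into \eqref{eq:gens}. By the claim, further column operations make the last entry $1$ and then clear the others. So $\nu^TG=(0,\dots,0,1)$ with $G$ invertible, and $\nu^T$ is the last row of $G^{-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let an admissible compact set $K$ be covered by a triangular atlas with $s\ge2$ blocks. Suppose that, near $K$,
\begin{itemize}
\item[(a)] the bundle $E_1\oplus\dots\oplus E_s$ is trivial;
\item[(b)] some $E_i$ with $i\ge2$ has a nowhere vanishing section.
\end{itemize}
Then $\Sigma$ has a flat output with values in $\R^k$ near $K$.
\end{theorem}
\begin{proof}
All moves below are so small that $K$ stays inside the domains of the objects already constructed.

\emph{Step 1: one global component.} Let $\xi$ be the section in (b). Cover $K$ by finitely many open sets $N_\alpha$, on each of which some component $h_\alpha$ of $\pm w^i_\alpha$ satisfies $d_ih_\alpha(\xi)>0$. Apply Lemma \ref{lem:partition} and put
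\[
y_1=\sum_\alpha\chi_\alpha h_\alpha .
\]
Since $i\ge2$, we have $d_i\chi_\alpha=0$. Therefore $d_iy_1(\xi)=\sum_\alpha\chi_\alpha\,d_ih_\alpha(\xi)>0$.

Near any point, choose $k_i-1$ components $z$ of $w^i$ such that $d_i(y_1,z)$ is invertible. By Lemma \ref{lem:basic},
\[
(y_1,\ w^1,\dots,w^{i-1},\ z,\ w^{i+1},\dots,w^s)
\]
is regular there; the block $z$ is omitted if $k_i=1$. These charts again form a triangular atlas. Its first block is the global function $y_1$. The bundle of $z$ is $\ker d_iy_1$, and the other bundles are unchanged. Relabel the blocks of this atlas as $w^1=y_1,w^2,\dots,w^s$. Base functions are now local functions of $jy_1$. By (a), the bundle $\R\oplus E_2\oplus\dots\oplus E_s$ is trivial.

\emph{Step 2: ambient coordinates for the other blocks.} The Gram--Schmidt process gives continuous injective bundle maps $\theta_l:E_l\to\R^k$ for $l\ge2$, and a continuous unit vector $\nu_0$, such that the images of the $\theta_l$ and the line $\R\nu_0$ form an orthogonal decomposition of $\R^k$. Give $E_l$ the metric induced by $\theta_l$. Let $\Pi_l$ be the orthogonal projection onto its image.

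Fix a small $\epsilon>0$, depending only on $k$. Cover $K$ by finitely many small open sets $N_\alpha$, and choose constant matrices $T_{\alpha l}$, constant symmetric matrices $\Pi_{\alpha l}$ and constant vectors $\nu_\alpha$ such that on $N_\alpha$
\[
\|T_{\alpha l}\,d_lw_\alpha^l-\theta_l\|<\epsilon,\qquad \|\Pi_{\alpha l}-\Pi_l\|<\epsilon,\qquad \|\nu_\alpha-\nu_0\|<\epsilon .
\]
Apply Lemma \ref{lem:partition} again. Let $\tilde\Pi_l$ be the spectral projection of $\sum_\alpha\chi_\alpha\Pi_{\alpha l}$ for the eigenvalues above $1/2$, and let $F_l$ be its image. The $F_l$ are close to the images of the $\theta_l$, so their sum is direct and is a hyperplane. Let $\nu$ be its unit normal on the side of $\sum_\alpha\chi_\alpha\nu_\alpha$. The entries of $\tilde\Pi_l$ and $\nu$ are base functions. Define
\[
Z^l=\tilde\Pi_l\sum_\alpha\chi_\alpha T_{\alpha l}w_\alpha^l\in F_l,\qquad Z=Z^2+\dots+Z^s\in\nu^\perp .
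\]
Locally $Z^l$ has the form \eqref{eq:tri} for the block $l$. Its derivative $d_lZ^l:E_l\to F_l$ is close to $\theta_l$ and hence invertible.

Choose local frames of the $F_l$ made of base functions; together they give a frame $B$ of $\nu^\perp$. Write $Z=B\zeta$. Applying Lemma \ref{lem:basic} to one block after another, starting from the last, shows that $(y_1,\zeta)$ is regular.

\emph{Step 3: removing the redundant coordinate.} The function $y_1$ is nowhere at rest on $K$ by Lemma \ref{lem:partition}. Lemma \ref{lem:row} gives a $(k-1)\times k$ matrix $H$ of differential operators with base coefficients such that $\binom{H}{\nu^T}$ has an inverse $G$ of the same kind. The maps
\[
Z\longmapsto HZ,\qquad y'\longmapsto G\binom{y'}{0}
\]
are mutually inverse between signals in $\nu^\perp$ and free signals in $\R^{k-1}$. Hence $y=(y_1,HZ)$ is regular at every point near $K$.

\emph{Step 4: injectivity.} Choose finitely many closed sets $A_m$ whose interiors cover $K$, and open sets $N_m\supset A_m$ on which $y$ is a flat output. Apply Lemma \ref{lem:push} to $(A_m,N_m,y_1)$ with $C=jy_1(K\setminus N_m)$. Afterwards $jy_1$ separates $K\cap A_m$ from $K\setminus N_m$. This persists, so we obtain it for all $m$.

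Now let $p,q\in K$ with $jy(p)=jy(q)$. If $p\in A_m$, then $q\in N_m$, and so $q=p$. By Lemma \ref{lem:basic}, $y$ is a flat output near $K$. Composing it with the moves gives a flat output near the original set.
\end{proof}

\begin{remark}
The topology of $M$ has been moved into a state constraint. Near $K$ the system is exactly linear, but its state is confined to an open set. If $K$ contains a family of jets, at a fixed time, whose states cannot be contracted to a point in $M$, then this open set cannot be all of $\T_k$.
\end{remark}

\subsubsection{Application to Mechanical and Feedback Linearizable Systems}

A \emph{fully actuated mechanical system} on a manifold $Q$ has the form
\[
\nabla_{\dot q}\dot q=F(q,\dot q)+\sum_{i=1}^ku_ig_i(q),
\]
where $\nabla$ is a connection and $g_1,\dots,g_k$ is a frame of $TQ$. Thus $Q$ can be any parallelizable manifold, such as a Lie group or an orientable three-manifold.

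We call $\Sigma$ \emph{locally feedback linearizable} if there are indices $\kappa_1\ge\dots\ge\kappa_k\ge1$ with the following property. Near every $(x,u)$ there are functions $w_1,\dots,w_k$ such that the $D^lw_i$ with $l<\kappa_i$ depend only on $x$ and form coordinates on $M$, and the decoupling matrix $\Delta=(\partial_uD^{\kappa_i}w_i)_i$ is invertible. Each such $w$ is a flat chart. Group its components into blocks of equal index, in decreasing order. The proof below shows that this atlas is triangular, so each distinct index has a bundle, whose rank is the multiplicity of that index.

\begin{corollary}\label{cor:classes}
In each of the following cases, $\Sigma$ has a time-periodic flat output near every compact set, and a time-invariant one near every compact set without equilibria.
\begin{enumerate}
\item $\Sigma$ is a fully actuated mechanical system with $k\ge2$.
\item $\Sigma$ is locally feedback linearizable, and the bundle of some index other than the largest has a nowhere vanishing section. This holds, for example, if $M$ is simply connected and some index other than the largest has multiplicity one.
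\item $\Sigma$ is obtained from any locally feedback linearizable system by adding one idle input.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Every coordinate system on $Q$ is a flat chart. Use those in which $g_k=\partial/\partial q_k$, with blocks $(q_1,\dots,q_{k-1})$ and $q_k$. The first block consists of first integrals of $g_k$, so the atlas is triangular. The bundles $E_1=TQ/\R g_k$ and $E_2=\R g_k$ are trivial.

2. Let $\tilde w_i$ be a component of a second chart, and express it in the coordinates $D^lw_m$, $l<\kappa_m$. Let $d$ be the least value of $\kappa_m-l$ among the coordinates on which it depends. For such a coordinate,
\[
\frac{\partial (D^d\tilde w_i)}{\partial (D^{\kappa_m}w_m)}=\frac{\partial\tilde w_i}{\partial(D^lw_m)}\not\equiv0 ,
\]
so $d\ge\kappa_i$. Thus $\tilde w_i$ depends only on the $D^lw_m$ with $l\le\kappa_m-\kappa_i$, which gives \eqref{eq:tri}.

Differentiating $\kappa_i$ times gives $\tilde\Delta=\Gamma\Delta$, where $\Gamma$ is block triangular and its diagonal blocks are the transition functions of the $E_i$. The bundle with transition functions $\Gamma$ is therefore trivial. Splitting its filtration shows that it is isomorphic to $E_1\oplus\dots\oplus E_s$. So (a) holds, and (b) is the hypothesis. The example follows because line bundles over a simply connected manifold are trivial.

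3. Take the atlas just described, which satisfies (a) whatever the indices are. Append the idle input as a last block. Its bundle is trivial, so (a) and (b) hold.
\end{proof}

The restrictions on equilibria and on the number of inputs cannot be removed.

\begin{proposition}\label{prop:sharp}
1. If $Q$ is compact, no time-invariant output of a fully actuated mechanical system on $Q$ is regular at all equilibria.

2. For $\dot\theta=u$ on the circle, no output, even a time-dependent one, is regular at all points $(t,\theta,0,0,\dots)$.
\end{proposition}
\begin{proof}
1. The equilibria form a copy of $Q$. On it, $q$ would locally be a smooth function of $(y,0,0,\dots)$. So $y:Q\to\R^k$ would be an immersion, which fails at a maximum of $y_1$.

2. Linearize $y$ and its local inverse along a constant solution. We get scalar differential operators $P$ and $P'$ in $t$, with smooth coefficients, such that $P'P=1$. On a dense open set of times both have locally constant order and nonvanishing leading coefficient. Orders add, so both have order zero there. By continuity, the product of their zeroth-order coefficients is $1$ at all times. Hence $\partial_\theta y(t,\theta,0,\dots)\ne0$ for every $\theta$, which is impossible on a circle.
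\end{proof}

\subsection{Merging Arbitrary Flat Charts in Ambient Euclidean Space}

We now drop every assumption on the transition maps and allow equilibria. In exchange, the controller carries an ambient copy of the state as idle inputs. The rescaling in Step 2 follows the patching argument of Bass, Connell and Wright \cite{BCW77}.

\begin{theorem}\label{thm:idle}
In the time-invariant setting, suppose that every point of a compact set $K$ lies in a flat chart. Then, for some $N$, the system with $N$ idle inputs has a flat output with values in $\R^{k+N}$ near $K\times\{0\}$.
\end{theorem}
\begin{proof}
Write $K$ as a finite union of compact sets $K_\alpha$, each in a flat chart $w_\alpha$. We may assume that $w_\alpha=W_\alpha\circ\iota$, where $\iota=(x,u,\dots,u^{(r)})\in\R^{N_0}$ and $W_\alpha$ is smooth on $\R^{N_0}$. The map $j\iota:\J\to\T_{N_0}$ is a topological embedding. Put $B=j\iota(K)$ and $B_\alpha=j\iota(K_\alpha)$.

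We shall twice construct an object near $B$ by adding one $B_\alpha$ at a time. Suppose that objects are given near compact sets $A$ and $B_\alpha$, and that both are defined on a neighborhood $V$ of $A\cap B_\alpha$. Choose a smooth $\sigma$ on $\T_{N_0}$ equal to $1$ near $A\setminus V$ and to $0$ near $B_\alpha\setminus V$. It then suffices to interpolate on $V$, with the first object where $\sigma\equiv1$ and the second where $\sigma\equiv0$.

\emph{Step 1: a retraction.} We construct a smooth map $\pi$ from a neighborhood of $B$ to $\J$ that commutes with $D$ and satisfies $\pi\circ j\iota=\mathrm{id}$. Near $B_\alpha$ take $(jw_\alpha)^{-1}\circ jW_\alpha$. To glue this to a map $\pi$ already constructed near $A$, use
\[
(jw_\alpha)^{-1}\circ j\big(\sigma\,w_\alpha\circ\pi+(1-\sigma)W_\alpha\big).
\]
On the image of $j\iota$, the functions $w_\alpha\circ\pi$ and $W_\alpha$ agree together with all their total derivatives. So the formula is defined near $B\cap V$ and is again a left inverse of $j\iota$.

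\emph{Step 2: linearization about the retraction.} Add $N_0$ idle inputs $e$, and replace them by $b=e+\iota$. This automorphism carries $K\times\{0\}$ to the graph of $\pi$ over $B$. Let $\mathcal P$ be the linearized system along $\pi$. Its points are pairs $(jb,\delta)$, where $\delta=(\delta x,\delta u,\delta u^{(1)},\dots)$ is tangent to $\J$ at $\pi(jb)$. Near $B_\alpha$, the pair $(b,\eta)$ with $\eta=dw_\alpha(\delta)$ is a flat output of $\mathcal P$. The equation
\[
\eta=w_\alpha(p)-w_\alpha(\pi(jb))
\]
therefore defines an isomorphism $L_\alpha$ from a neighborhood of the graph to a neighborhood of the zero section of $\mathcal P$. It preserves $jb$, sends the graph to the zero section, and its derivative in $p$ along the graph is the identity.

Let $L$ be an isomorphism with the same three properties over a neighborhood of $A$. By Taylor's formula, $\Phi=L\circ L_\alpha^{-1}$ is given near the zero section over $A\cap B_\alpha$ by
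\[
\Phi(\eta)=\eta+\sum_{i,l\le\rho}Q_{il}(jb,j\eta)[D^i\eta,D^l\eta],
\]
with smooth bilinear maps $Q_{il}$. Take $\rho$ so large that $\Phi^{-1}$ has the same form. Put $m=2\rho+1$ and
\[
\Phi_\sigma(\eta)=\sigma^{-m}\Phi(\sigma^m\eta).
\]
Each $D^i(\sigma^m\eta)$ with $i\le\rho$ contains the factor $\sigma^{m-\rho}$. Hence this formula extends smoothly across $\sigma=0$, as $\eta$ plus $\sigma$ times a term quadratic in $j\eta$.

The maps $\Phi_\sigma$ and $(\Phi^{-1})_\sigma$ are mutually inverse where $\sigma\ne0$, and also on the interior of $\{\sigma=0\}$. These sets have dense union, so the maps are mutually inverse near the zero section. Thus $\Phi_\sigma\circ L_\alpha$ interpolates between $L_\alpha$ and $L$, and has the same three properties. By induction and Lemma \ref{lem:basic}, the system with the idle inputs $e$ is isomorphic near $K\times\{0\}$ to $\mathcal P$ near its zero section over $B$.

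\emph{Step 3: trivializing $\mathcal P$.} Let $\Pi$ be the orthogonal projection of $\R^n$ onto $T_xM$ at $\pi(jb)$. For $(\xi,\mu)\in\R^n\times\R^k$ put
\[
\mathcal L(\xi,\mu)=(I-\Pi)\xi+(D-X_x)\Pi\xi-X_u\mu .
\]
The last two terms have a sum tangent to $M$, as one sees by differentiating the tangency of $X$ and of $\Pi\xi$. So $\mathcal P$ is the system $\mathcal L=0$. In local frames, $\mathcal L$ is the direct sum of an identity and an operator $\mathcal L_0=(D-A_0,\,-B_0)$.

A linearized flat chart gives differential operators $S$ and $Y$ such that $\mathcal L_0S=0$, and $SY=1$ on formal solutions of $\mathcal L_0=0$. Division by the monic operator $D-A_0$ gives $1-SY=G_0\mathcal L_0$ for some operator $G_0$. Then $(\mathcal L_0G_0-1)\mathcal L_0=0$. Since $D-A_0$ is monic, $\mathcal L_0G_0=1$.

So $\mathcal L$ has local right inverses $G_\alpha$. With a partition of unity near $B$, the operator $G=\sum_\alpha G_\alpha\circ\chi_\alpha$ is a right inverse near $B$. Add $n$ more idle inputs $e'$. The map
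\[
(\delta,e')\longmapsto(\xi,\mu)=(\delta x,\delta u)+Ge'
\]
has the inverse $(\xi,\mu)\mapsto((1-G\mathcal L)(\xi,\mu),\,\mathcal L(\xi,\mu))$. Hence $(b,\xi,\mu)$ is a flat output, and $N=N_0+n$.
\end{proof}

\subsection{Tracking via Exact Linearization in Euclidean Space}

\subsubsection{Theory}

A single flat output gives a single controller. The compensator below has a Euclidean state, and its redundant directions are stabilized transversally, in the manner of \cite{Ch18}.

\begin{theorem}\label{thm:track}
Let $y$ be a flat output near a compact set $K$. There are an integer $r$, a number $\epsilon>0$, an open set $\mathcal Z$ containing $(t,y,\dots,D^{r-1}y)(K)$, a smooth map $\varphi:\mathcal Z\to M$, and a smooth dynamic feedback with state $z\in\R^{kr}$ and new input $v\in\R^k$, with the following properties.
\begin{enumerate}
\item The domain of the feedback, an open set of points $(t,x,z)$, is diffeomorphic to
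\[
\{(t,\zeta,\lambda)\mid (t,\zeta)\in\mathcal Z,\ \lambda\in T_{\varphi(t,\zeta)}M,\ \|\lambda\|<\epsilon\}.
\]
In these coordinates $x=\varphi(t,\zeta)$ and
\[
\dot\zeta=A\zeta+Bv,\qquad \frac{d}{dt}\|\lambda\|^2=-2\|\lambda\|^2,
\]
where $(A,B)$ consists of $k$ chains of $r$ integrators.
\item Let $A-BG$ be Hurwitz. For a reference motion whose jets stay in $K$, let $y_0(t)$ be its output and $\zeta_0=(y_0,\dots,y_0^{(r-1)})$. The law $v=y_0^{(r)}-G(\zeta-\zeta_0)$ gives
\[
\frac{d}{dt}(\zeta-\zeta_0)=(A-BG)(\zeta-\zeta_0).
\]
It achieves exponential tracking whenever the initial error $\|x-x_0\|+\|z-\zeta_0\|$ is below a positive number that does not depend on the reference.
\end{enumerate}
\end{theorem}
\begin{proof}
By compactness, there are $r$ and $\mathcal Z$ such that every jet above $\mathcal Z$ lies in the image of $jy$, and such that $x=\varphi(t,\zeta)$ and $u=\psi(t,\zeta)$ there. The map $\varphi(t,\cdot)$ is a submersion, since varying $x$ with the input jet fixed gives local sections. Define
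\[
\Theta(t,\zeta,\lambda)=\big(t,\ \varphi(t,\zeta),\ \zeta+\varphi_\zeta^T\lambda\big)=(t,x,z).
\]
On $\lambda=0$ this map is injective. Its differential there is invertible, because $\varphi_\zeta\varphi_\zeta^T$ is invertible on $T_xM$. After shrinking $\mathcal Z$, it is therefore a diffeomorphism on $\|\lambda\|<\epsilon$ for some $\epsilon>0$.

On this tube consider the dynamics $\dot\zeta=A\zeta+Bv$ and $\dot\lambda=\dot\Pi\lambda-\lambda$, where $\Pi$ is the orthogonal projection onto $T_xM$. They keep $\lambda$ tangent, and they give the stated decay because $\Pi\dot\Pi\Pi=0$. Push them forward by $\Theta$. The $x$-component is $D\varphi=X(x,\psi)$. So the control $u=\psi$, together with the $z$-component, is the required feedback.

For part 2, the points $(t,\zeta_0(t))$ stay in a fixed compact subset of $\mathcal Z$. Hence solutions with uniformly small initial errors stay in the tube, and $\varphi$ is Lipschitz on a neighborhood of that compact set.
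\end{proof}

\subsubsection{Application to the Rigid Body System}

After the gyroscopic term is cancelled, the fully actuated rigid body is
\begin{equation}\label{eq:rigid}
\dot R=R\hat\Omega,\qquad\dot\Omega=u,\qquad (R,\Omega)\in\SO\times\R^3,
\end{equation}
where $\hat ab=a\times b$. Corollary \ref{cor:classes} applies to it. In this case the output can be written down, and it is valid on a noncompact set.

\begin{theorem}\label{thm:rigid}
For a positive integer $\omega$, the function
\begin{equation}\label{eq:yrigid}
y=\exp\!\left(\frac{\Omega_2\cos\omega t-\Omega_1\sin\omega t}{\omega+\Omega_3}\right)R\begin{bmatrix}\cos\omega t\\ \sin\omega t\\ 0\end{bmatrix}\in\R^3
\end{equation}
is a flat output of \eqref{eq:rigid} on the whole set $\{\Omega_3>-\omega\}$. Its image is exactly $\{y\times\dot y\ne0\}$. On this set, a compensator with three states transforms \eqref{eq:rigid} into $\dddot y=v$.
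\end{theorem}
\begin{proof}
Put $S=R\exp(\omega t\hat e_3)$. Then $\dot S=S\hat\Xi$, where $\Xi=\exp(-\omega t\hat e_3)\Omega+\omega e_3$. Since $\Xi_3>0$, we can write $\Xi_2=\rho\sin\phi$ and $\Xi_3=\rho\cos\phi$ with $\rho>0$ and $|\phi|<\pi/2$. With $\ell=Se_1$, formula \eqref{eq:yrigid} reads $y=e^{\tan\phi}\ell$. Moreover
\[
\dot\ell=S(\Xi_3e_2-\Xi_2e_3)=\rho\,S\exp(-\phi\hat e_1)e_2 .
\]
Hence $y\times\dot y\ne0$, and
\begin{equation}\label{eq:inverse}
\ell=\frac{y}{\|y\|},\quad \phi=\arctan\log\|y\|,\quad \rho=\|\dot\ell\|,\quad
S=\Big[\ell,\ \frac{\dot\ell}{\rho},\ \frac{\ell\times\dot\ell}{\rho}\Big]\exp(\phi\hat e_1).
\end{equation}

Conversely, take any curve with $y\times\dot y\ne0$ and define $S$ by \eqref{eq:inverse}. The frame in brackets has body angular velocity $(\kappa,0,\rho)$, where $\kappa=\det(\ell,\dot\ell,\ddot\ell)/\rho^2$. So $S$ has body angular velocity
\[
\Xi=(\kappa+\dot\phi,\ \rho\sin\phi,\ \rho\cos\phi).
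\]
The corresponding motion has $\Omega_3>-\omega$, and its output is $y$. The two constructions are mutually inverse and use finitely many derivatives. This proves the first two claims.

The same formulas show that $(y,\dot y,\ddot y)$ corresponds diffeomorphically to $(S,\Xi,z)$, where $z=(\dot\rho,\dot\phi,\ddot\phi)\in\R^3$. Take the compensator $\dot z=(\tilde v_2,z_3,\tilde v_3)$ and the control
\[
u=\omega e_3\times\Omega+\exp(\omega t\hat e_3)
\begin{bmatrix}\tilde v_1\\ z_1\sin\phi+\rho z_2\cos\phi\\ z_1\cos\phi-\rho z_2\sin\phi\end{bmatrix}.
\]
Then $(\dot\kappa,\ddot\rho,\dddot\phi)=(\tilde v_1-z_3,\tilde v_2,\tilde v_3)$. For fixed $(y,\dot y,\ddot y)$, this triple is an invertible affine function of $\dddot y$. So we can solve $\dddot y=v$ for $\tilde v$.
\end{proof}

\begin{remark}
Attitude motions with $\Omega_3>-\omega$ are thus the same thing as motions of a point in $\R^3$ with nonzero angular momentum about the origin. There are three parameters and no gimbal lock. The bound $\omega$ is arbitrary, and by Proposition \ref{prop:sharp} the dependence on $t$ cannot be avoided.
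\end{remark}

\subsection{Application to the Quadcopter System}

The quadcopter is described by \eqref{eq:rigid} together with
\[
\ddot x=-ge_3+fRe_3,
\]
where $x\in\R^3$ now denotes the position and the thrust $f$ is a fourth input. Chang \cite{Ch18} shows that its \emph{linearization} along any reference with thrust bounded away from zero reduces to chains of integrators in one coordinate system. The following is the corresponding statement for the nonlinear system.

\begin{corollary}
Near every compact set on which $f>0$, the quadcopter has a time-periodic flat output with values in $\R^4$. If the set contains no hovering equilibrium, the output can be taken time-invariant. In both cases Theorem \ref{thm:track} gives one tracking controller for all references in the set.
\end{corollary}
\begin{proof}
The position determines $f=\|\ddot x+ge_3\|$ and $b=Re_3=(\ddot x+ge_3)/f$. For a local choice of $H(b)\in\SO$ with $H(b)e_3=b$, write $R=H(b)\exp(\psi\hat e_3)$. Every curve $(x,\psi)$ in the corresponding domain determines exactly one motion, so $(x,\psi)$ is a flat chart. Two charts have the same $x$, and their angles differ by a function of $b$, hence of $jx$. The atlas with blocks $x$ and $\psi$ is therefore triangular, and both bundles are trivial. Apply Theorem \ref{thm:main}.
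\end{proof}

This is consistent with the obstruction in \cite{WKK23}, which concerns equivariant functions of the configuration. The output constructed here is not of that kind.

\section{Conclusion}

On compact sets of states and input derivatives, the apparent singularities of a flat system can all be removed at once. Finitely many idle inputs always suffice. If the output may be periodic in time, one idle input suffices for every locally feedback linearizable system. None is then needed under the hypotheses of Theorem \ref{thm:main}, which hold for fully actuated mechanical systems with at least two inputs and for the quadcopter with positive thrust.

Several questions remain. We do not know whether idle inputs can be avoided for every locally flat system with at least two inputs. This is open even for locally feedback linearizable systems outside cases 1 and 2 of Corollary \ref{cor:classes}. We have not shown that some bound on the motions is necessary. Finally, the general construction uses high frequencies, and we give no estimate of its order, its conditioning or the radius in Theorem \ref{thm:track}. Formula \eqref{eq:yrigid} suggests that particular systems admit much simpler outputs.

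\end{document}
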